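# Asymptotic Behavior of Generalized Cross Validation with TC and DC Kernels for Rational Systems and Diverging Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** Generalized cross validation (GCV) is known to find the hyperparameter of smallest mean squared error (MSE) when the order $n$ of a finite impulse response model is fixed. We study stable rational systems with infinite impulse response and let $n$ grow with the number of data $N$. We assume $n/\log N\to\infty$, $\limsup n/N<1$, well-conditioned regressors and independent sub-Gaussian noise. The kernel is the tuned-correlated (TC) kernel or, for systems of order at least two, the diagonal correlated (DC) kernel. The excess MSE at the GCV hyperparameter is shown to be bounded in probability. For the TC kernel, if the ratio of consecutive impulse response coefficients has a positive limit, then the GCV and MSE-optimal decay parameters both converge to this limit, which is the dominant pole. For Gaussian noise, this condition is also necessary for the two parameters to agree asymptotically, and the excess MSE does not tend to zero. A corresponding dichotomy holds for the DC kernel.

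**Keywords:** Regularized system identification, Generalized cross validation, Infinite impulse response, Dominant pole, Asymptotic analysis

## 1. INTRODUCTION

Kernel-based regularization (Pillonetto and De Nicolao, 2010; Chen et al., 2012) identifies a linear system by fitting a long finite impulse response (FIR) model under a quadratic penalty. The penalty is set by a few hyperparameters, which take over the role of the model order. Two standard ways to estimate them are Stein's unbiased risk estimator (SURE) and GCV (Golub et al., 1979).

The asymptotic theory of these estimators has been developed for a fixed FIR order. Mu et al. (2018b) showed that SURE converges to the hyperparameter that minimizes the MSE, and Mu et al. (2018a) proved the same for GCV. Later work covers other forms of cross validation (Mu and Chen, 2024), limit distributions (Ju et al., 2023) and second-order errors (Ju et al., 2025). A rational system, however, generally has an infinite impulse response, so the order must grow with the data. For such responses Pillonetto and Scampicchio (2022) give minimax error rates of the regularized estimate.

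Growing dimension has been studied in statistics. Li (1986) proved first-order optimality of GCV for ridge regression, and Kim and Huo (2014) did so for adaptive splines with several parameters. For totally ordered smoothers, Kneip (1994) bounded the excess risk of SURE by the square root of the optimal risk; see also Künzel et al. (2014). For general collections of smoothers, the remainder in Arlot and Bach (2009) is logarithmic. Bellec and Yang (2019) obtain a bounded remainder for ordered smoothers, using aggregation rather than selection. In our problem the smoothers are not ordered, and the optimal risk is itself only logarithmic. These results therefore neither give a bounded excess risk for GCV nor locate its hyperparameter.

In this paper, we carry the theorem of Mu et al. (2018a) over to rational systems and diverging orders for the TC and DC kernels, under Assumptions 1–3 below. Optimality in MSE survives up to a term that is bounded in probability. Convergence of the decay parameter to its optimal value holds under a condition on the poles, and the common limit is then the dominant pole. For Gaussian noise, the error bound is sharp and the condition is necessary.

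Section 2 describes the model and the kernels. Section 3 states and proves the results. Section 4 gives examples, and Section 5 concludes.

## 2. REGULARIZED FIR ESTIMATION OF A RATIONAL SYSTEM

### 2.1 Problem Statement

Let $q$ be the forward shift, and consider

$$y(t)=G_0(q)u(t)+v(t),\quad t=1,\dots,N,\qquad G_0(q)=\sum_{k\ge1}g_kq^{-k}.$$

For an order $n=n_N$, put $\theta_0=[g_1,\dots,g_n]^T$ and $\Phi_{tk}=u(t-k)$. Stacking the data gives

$$Y=\Phi\theta_0+\Delta+V,\qquad \Delta_t=\sum_{k>n}g_ku(t-k).$$

**Assumption 1.** $G_0$ is rational and stable and has a nonzero pole. When the DC kernel is used, the order $d$ of $G_0$ (poles at the origin included) is at least two.

**Assumption 2.** $n/\log N\to\infty$ and $\limsup n/N<1$. The input is deterministic and may depend on $N$. There are positive constants $\kappa_1,\kappa_2,\kappa_3$ such that, for large $N$,

$$\kappa_1NI_n\le\Phi^T\Phi\le\kappa_2NI_n,\qquad |u(t)|\le(N+|t|)^{\kappa_3}\quad(t\le N).$$

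**Assumption 3.** The $v(t)$ are independent, with mean zero and variance $\sigma^2>0$, and $E\exp(v(t)^2/\kappa_4)\le2$ for some $\kappa_4>0$.

*Remark 1.* Suppose that the input is stationary and Gaussian, with zero mean and a spectrum bounded above and away from zero. Its sample covariances have uniform error $O(\sqrt{\log N/N})$ almost surely. Hence Assumption 2 holds almost surely if $\log N\ll n\ll\sqrt{N/\log N}$.

Let $r\in(0,1)$ be the largest modulus of a pole, and $\nu$ the largest multiplicity of a pole of modulus $r$. We call the poles $p_1,\dots,p_J$ of modulus $r$ and multiplicity $\nu$ the *leading poles*. Partial fractions give

$$g_k=\gamma_k\Big(\sum_{j=1}^JA_j(p_j/r)^k+o(1)\Big),\qquad \gamma_k=k^{\nu-1}r^k,\quad A_j\ne0.\tag{1}$$

### 2.2 Regularized Least Squares Estimate

For a kernel matrix $P=P(\eta)\ge0$, the fitted output is $HY$, where

$$H=\Phi P\Phi^T(\Phi P\Phi^T+\sigma^2I_N)^{-1},\qquad A=I_N-H.$$

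Its MSE in predicting an independent copy of $Y$ is

$$\mathrm{MSEy}(\eta)=\|A(\Phi\theta_0+\Delta)\|^2+\sigma^2\mathrm{Tr}(H^2)+N\sigma^2.$$

### 2.3 Kernels

We use the two kernels of Chen et al. (2012), with their full parameter sets $\Omega$:

$$\begin{aligned}
\text{TC}:&\quad P_{kj}=c\,\alpha^{\max(k,j)},&&c\ge0,\ 0\le\alpha\le1;\\
\text{DC}:&\quad P_{kj}=c\,\alpha^{(k+j)/2}\rho^{|k-j|},&&c\ge0,\ 0\le\alpha\le1,\ |\rho|\le1.
\end{aligned}$$

Both have the form $P_{kj}=c\,\alpha^{\min(k,j)}\lambda^{|k-j|}$ with $\lambda^2\le\alpha$, where

$$\lambda=\alpha\in\Lambda=[0,1]\ \ \text{(TC)},\qquad \lambda=\rho\sqrt\alpha\in\Lambda=[-1,1]\ \ \text{(DC)}.$$

We call $\lambda$ the *decay parameter*. It is the rate at which a column of $P$ decays below the diagonal.

## 3. HYPERPARAMETER ESTIMATION

### 3.1 Estimators and Main Results

The GCV and SURE criteria are

$$\mathcal F_{\rm GCV}(\eta)=\frac{\|AY\|^2}{(1-\mathrm{Tr}(H)/N)^2},\qquad \mathcal F_{\rm Sy}(\eta)=\|AY\|^2+2\sigma^2\mathrm{Tr}(H).$$

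Let $\widehat\eta_{\rm GCV}$, $\widehat\eta_{\rm Sy}$ and $\eta_{\rm MSEy}$ minimize $\mathcal F_{\rm GCV}$, $\mathcal F_{\rm Sy}$ and $\mathrm{MSEy}$ over $\Omega$. The known result, recalled only for comparison, is the following.

**Lemma 1.** (Mu et al., 2018a,b) Let $n$ be fixed, $\Delta=0$, $\Phi^T\Phi/N\to\Sigma>0$ and $P(\eta)>0$. Then the three hyperparameters converge almost surely to the minimizer of $\theta_0^TP^{-1}\Sigma^{-1}P^{-1}\theta_0-2\mathrm{Tr}(\Sigma^{-1}P^{-1})$.

Since $\Omega$ is not compact, minima need not be attained. From now on we allow any measurable choice whose criterion value is within $\sigma^2$ of the infimum, with $\eta_{\rm MSEy}$ deterministic. We write $\widehat\eta$ for either $\widehat\eta_{\rm GCV}$ or $\widehat\eta_{\rm Sy}$, and $\widehat\lambda$ for its decay parameter.

**Theorem 1.** Suppose that Assumptions 1–3 hold. Then $\inf_\Omega\mathrm{MSEy}-N\sigma^2$ is of exact order $\log N$. Moreover, there is a constant $C$ such that $\mathcal R_N=(\mathrm{MSEy}(\widehat\eta)-\inf_\Omega\mathrm{MSEy})/\sigma^2$ satisfies

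$$\limsup_{N\to\infty}\Pr(\mathcal R_N>t)\le Ce^{-t/C}\qquad\text{for all }t>0.$$

If the noise is Gaussian, then also $\liminf_{N\to\infty}\Pr(\mathcal R_N>t)\ge C^{-1}e^{-Ct}$ for all $t>0$.

Convergence of the hyperparameter is governed by the condition

$$\text{(P)}\qquad\text{there is only one leading pole }p,\text{ and }p\in\Lambda.$$

By (1), this says that $g_{k+1}/g_k$ converges to a point $p$ of $\Lambda$.

**Theorem 2.** Suppose that Assumptions 1–3 hold.

(a) If (P) holds, then $\lambda_{\rm MSEy}\to p$, and $\widehat\lambda\to p$ in probability.

(b) If (P) fails and the noise is Gaussian, then $\liminf_{N\to\infty}\Pr(\widehat\lambda\in I)>0$ for every nonempty open interval $I\subset(0,r)$.

Hence, for Gaussian noise, $\widehat\lambda-\lambda_{\rm MSEy}\to0$ in probability if and only if (P) holds.

**Theorem 3.** Suppose that Assumptions 1–3 and (P) hold. The following statements hold in probability for $\widehat\eta$, and deterministically for $\eta_{\rm MSEy}$.

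(a) For the TC kernel, $(c,\alpha)\to(0,p)$ and $\log c/\log N\to-1/2$. If $p$ is a simple pole, then $p-\alpha$ is positive and of exact order $\log\log N/\log N$, and

$$\frac{\mathrm{MSEy}(\eta)-N\sigma^2}{\sigma^2}=\frac{\log N-\log\log N+\log\log\log N}{2\log(1/p)}+O(1).$$

(b) For the DC kernel, if $p$ is simple and all other poles have modulus at most $p^2$, then $(\alpha,\rho)\to(p^2,\operatorname{sign}p)$.

*Remark 2.* In contrast with Lemma 1, the limits depend on neither the input nor the noise level. Matching the prior variance $c\alpha^k$ to $g_k^2$ would suggest $\alpha=p^2$ for the TC kernel, but the optimal limit is $p$. At that value the kernel continues the response correctly into the lags hidden by the noise.

### 3.2 Preliminary Lemmas

By rescaling we take $\sigma=1$. The symbols $C$, $\lesssim$, $\gtrsim$ and $\asymp$ involve constants that do not depend on $N$ or $\eta$, and $N$ is large.

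By Assumption 2, $\|\Delta\|$ decays faster than any power of $N$. Replacing $Y$ by $Y-\Delta$ thus changes all three criteria by $o_p(1)$, uniformly on $\Omega$. We therefore set $\Delta=0$. With probability tending to one, the three hyperparameters are then within $2$ of the respective infima.

Define $L$ by $(Lx)_k=x_k-\lambda x_{k-1}$, with $x_0=0$. Both kernels are covariances of first-order recursions (see Carli et al., 2017):

$$P=L^{-1}WL^{-T},\qquad W=\operatorname{diag}(w_k),\qquad w_1=c\alpha,\quad w_k=c\alpha^{k-1}(\alpha-\lambda^2)\ \ (k\ge2).$$

Define the *effective order* $\ell=\ell(\eta)=\#\{k\le n:Nw_k\ge1\}$. Since $w_{k+1}\le\alpha w_k$,

$$Nw_k\ge\alpha^{k-\ell}\ \ (k\le\ell),\qquad Nw_k\le\alpha^{k-\ell-1}\ \ (k>\ell).\tag{2}$$

For $y\in\mathbb R^N$, the estimate $\hat x=P\Phi^TAy$ satisfies

$$\Phi\hat x=Hy,\qquad L\hat x=Wf,\qquad\text{where }L^Tf=\Phi^TAy.\tag{3}$$

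We use the notation

$$b_x=\|A\Phi x\|,\qquad b=b_{\theta_0},\qquad R=b^2+\mathrm{Tr}(H^2)=\mathrm{MSEy}-N,\qquad e_k=g_k-\lambda g_{k-1},$$

with $g_0=0$. For a monic polynomial $a(q)=q^d+a_1q^{d-1}+\dots+a_d$, put $(a*x)_k=x_k+a_1x_{k-1}+\dots+a_dx_{k-d}$. Below, $a$ is the denominator of $G_0$, so $(a*g)_k=0$ for $k>d$.

Fix any $\bar\alpha\in(r,1)$ and $\beta\in(\sqrt{\bar\alpha},1)$, and let $\bar\Omega=\{\eta\in\Omega:\alpha\le\bar\alpha\}$. On $\bar\Omega$, both $L$ and $L^{-1}$ are bounded. Let $\psi_1,\dots,\psi_n$ be the Gram–Schmidt basis of the columns $\Phi_1,\dots,\Phi_n$, and let $\Pi_\ell$ be the orthogonal projection onto the first $\ell$ columns.

**Lemma 2.** Uniformly on $\bar\Omega$ and in $x\in\mathbb R^n$,

$$b_x^2\asymp\sum_{k=1}^n\frac{N(Lx)_k^2}{(1+Nw_k)^2}.\tag{4}$$

Each of the symmetric matrices $D=H-\Pi_\ell$, $H^2-\Pi_\ell$ and $A^2-(I-\Pi_\ell)$ vanishes on $\operatorname{range}(\Phi)^\perp$ and satisfies $\|D\psi_i\|\lesssim\beta^{|i-\ell|}$. In particular,

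$$\mathrm{Tr}(H)=\ell+O(1),\qquad R=b^2+\ell+O(1).\tag{5}$$

**Proof.** Put $K=\Phi P\Phi^T$. Since $(1+t)^2\asymp1+t^2$ for $t\ge0$,

$$\|Ay\|^2\asymp y^T(I+K^2)^{-1}y=\min_{z\in\operatorname{range}(\Phi)}\big(\|y-Kz\|^2+\|z\|^2\big).$$

Take $y=\Phi x$ and substitute $f=L^{-T}\Phi^Tz$. The expression being minimized is comparable to $N\|Lx-Wf\|^2+\|f\|^2/N$. Minimizing over each coordinate of $f$ gives (4).

Let $i\le\ell$. Then $\psi_i=\Phi x$, where $N\|x\|^2\lesssim1$ and $Lx$ is supported on the first $i+1$ coordinates. By (2) and (4), $\|A\psi_i\|\lesssim\beta^{\ell-i}$.

For any $y$, (2) and (3) give

$$\sqrt N\,|(L\hat x)_k|\lesssim\bar\alpha^{k-\ell}\|Ay\|\qquad(k>\ell).\tag{6}$$

If $\|y\|=1$, then also $\sqrt N\|\hat x\|\lesssim1$. As $|\lambda|\le\sqrt{\bar\alpha}<\beta$, it follows that $\sqrt N|\hat x_k|\lesssim\beta^{k-\ell}$ for $k>\ell$. For $i>\ell$, the quantity $\psi_i^THy=\psi_i^T\Phi\hat x$ involves only those $\hat x_k$ with $k\ge i$. Hence $\|H\psi_i\|\lesssim\beta^{i-\ell}$.

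In all three cases, $\|D\psi_i\|$ is at most $2\|A\psi_i\|$ for $i\le\ell$ and at most $2\|H\psi_i\|$ for $i>\ell$. Summing $\psi_i^TD\psi_i$ over $i$ gives (5). ∎

The next lemma describes how the bias depends on the effective order. Let

$$\ell^*=\min\{\ell(\eta):\eta\in\bar\Omega,\ b(\eta)\le1\}.$$

**Lemma 3.** The following hold uniformly on $\bar\Omega$.

(i) If $\ell<n$, then $b\gtrsim\sqrt N\alpha^{(\ell-1)_+}$.

(ii) Let $\ell\ge2$, and obtain $\eta^{(j)}$ from $\eta$ by replacing $c$ with $c\alpha^{-j}$, for an integer $0\le j\le n-\ell$. Then $\ell(\eta^{(j)})=\ell+j$ and $b(\eta^{(j)})\lesssim\beta^jb(\eta)$.

(iii) For $\delta>0$ there are $k_\delta$ and $C_\delta$ such that $\sum_{i=k+1}^{k+J}e_i^2\ge\gamma_k^2/C_\delta$ whenever $k\ge k_\delta$ and $\max_j|\lambda-p_j|\ge\delta$.

(iv) $\ell^*\asymp\log N$ and $b\gtrsim(\ell^*-\ell)_+$.

**Proof.** (i) By (2), it suffices to show that $b\gtrsim\sqrt N/(1+Nw_2)$. If $d\ge2$, no $\lambda$ makes all $e_k$ with $k\ge2$ vanish. By compactness, $\sum_{k=2}^{k_0}e_k^2\gtrsim1$ for some fixed $k_0$, and (4) applies.

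If $d=1$, the kernel is TC. For $\alpha<r/2$ we have $|e_2|=|g_1(p_1-\alpha)|\gtrsim1$. For $\alpha\ge r/2$ we have $w_1\lesssim w_2$ and $e_1=g_1\ne0$. In both cases (4) applies again.

(ii) The weights become $\alpha^{-j}w_k$, which gives the new effective order. Each term of (4) with $k\le\ell$ is multiplied by at most $4\alpha^{2j}$.

For $k>\ell$, (4) gives $\sqrt N|e_k|\lesssim b(\eta)$. The recursion $(a*e)_k=0$, valid for $k>d+1$, improves this to $\sqrt N|e_k|\lesssim\beta^{k-\ell}b(\eta)$. So these terms contribute at most

$$Cb(\eta)^2\sum_{i\ge1}\beta^{2i}\bar\alpha^{2(j-i)_+}\lesssim\beta^{2j}b(\eta)^2.$$

(iii) By (1), uniformly in $\lambda$,

$$e_{k+i}=\gamma_k\Big(\sum_jA_j(p_j-\lambda)(p_j/r)^kp_j^{i-1}+o(1)\Big),\qquad i=1,\dots,J.\tag{7}$$

The claim follows because the Vandermonde matrix $(p_j^{i-1})$ is invertible.

(iv) For $\alpha=\lambda=r$, (2) and (4) give $b^2\lesssim N\ell^{2\nu-1}r^{2\ell}$. Hence $\ell^*\lesssim\log N$.

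Now consider a point attaining $\ell^*$. If $|\lambda|\le r/2$, then (iii) and (4) give $N\gamma_k^2\lesssim1$ for $k=\max(\ell^*,k_{r/2})$. Otherwise $\alpha\ge r^2/4$, and (i) gives $\sqrt N(r^2/4)^{\ell^*}\lesssim1$. In both cases $\ell^*\gtrsim\log N$.

For the last claim, if $\ell\le1$, then $b\gtrsim\sqrt N\gtrsim\ell^*$ by (i). If $2\le\ell<\ell^*$, then $b(\eta^{(j)})>1$ for $j=\ell^*-\ell-1$. So (ii) gives $b\gtrsim\beta^{\ell-\ell^*}\gtrsim\ell^*-\ell$. ∎

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). Under Assumption 3, for every fixed matrix $D$ and every $t>0$,

$$\Pr\big(|V^TDV-\mathrm{Tr}(D)|>C(\|D\|_F\sqrt t+\|D\|t)\big)\le2e^{-t}.\tag{8}$$

We also use that $z^TV$ is sub-Gaussian with norm at most $C\|z\|$.

The next lemma reduces SURE to a random walk in $\ell$, as in the analysis of order selection by Shibata (1976). It allows a perturbed impulse response, which the lower bounds will need.

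**Lemma 4.** Fix a monic polynomial $\bar a$ of degree $\bar d$ whose roots have modulus at most $r$. Let $Y=\Phi x+V$, where $(\bar a*x)_k=0$ for all $\bar d<k\le n$ outside an interval $[m,m+\bar d]$. Let $\eta^\circ\in\bar\Omega$ be deterministic, with effective order $\ell^\circ$.

Then there is a random variable $X\ge0$ with $\Pr(X>t)\le Ce^{-t/C}$ such that every $\eta\in\bar\Omega$ with $\mathcal F_{\rm Sy}(\eta)\le\mathcal F_{\rm Sy}(\eta^\circ)+5$ satisfies

$$b_x(\eta)^2+(\ell-\ell^\circ)_+\le3(\ell^\circ-\ell)_++4b_x(\eta^\circ)^2+X.\tag{9}$$

The constant $C$ does not depend on $N$, $x$, $m$ or $\eta^\circ$.

**Proof.** Let $\hat x$ be as in (3) with $y=\Phi x$, and put $z=x-\hat x$. Then $\Phi z=A\Phi x$, so $\sqrt N\|z\|\lesssim b_x$.

If $k>\ell+\bar d+1$ and $k\notin[m,m+\bar d+1]$, then $(\bar a*Lx)_k=0$. By (6), $\sqrt N|(\bar a*Lz)_k|\lesssim\bar\alpha^{k-\ell}b_x$ for these $k$. For all other $k$, this quantity is $O(b_x)$. The filter $z\mapsto\bar a*Lz$ has fixed degree, and its roots have modulus at most $\sqrt{\bar\alpha}<\beta$. Inverting it gives

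$$\sqrt N|z_k|\lesssim b_x\big(\beta^{k-\ell}+\beta^{|k-m|}\big)\qquad(k>\ell).\tag{10}$$

Put $\xi_i=\psi_i^TV$ and, for $0\le l\le n$,

$$S_l=\sum_{i\le l}(\xi_i^2-1),$$

$$U_l=\sum_i\beta^{|i-l|/2}|\xi_i|+\sum_k\big(\beta^{|k-l|}+\beta^{|k-m|}\big)\frac{|\Phi_k^T(I-\Pi_l)V|}{\sqrt N}.$$

These variables do not depend on $\eta$, and the $U_l$ have uniformly bounded sub-Gaussian norms.

By symmetry, the matrices in Lemma 2 satisfy $|\psi_i^TD\psi_j|\lesssim\beta^{(|i-\ell|+|j-\ell|)/2}$. Hence

$$\|AV\|^2=\|V\|^2-\ell-S_\ell+O(U_\ell^2).$$

Since $\Phi_k^T(I-\Pi_\ell)=0$ for $k\le\ell$, (10) and Lemma 2 give

$$(A\Phi x)^TAV=z^T\Phi^T(I-\Pi_\ell)V-(A\Phi x)^T(H-\Pi_\ell)V=O(b_xU_\ell).$$

Together with (5), this yields, uniformly on $\bar\Omega$,

$$\mathcal F_{\rm Sy}(\eta)=\|V\|^2+b_x^2+\ell-S_\ell+O(1+b_xU_\ell+U_\ell^2).$$

Compare $\eta$ with $\eta^\circ$, and absorb the cross terms by $Cb_xU_\ell\le b_x^2/2+C^2U_\ell^2/2$. We obtain

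$$b_x(\eta)^2+2(\ell-\ell^\circ)\le4b_x(\eta^\circ)^2+|\ell-\ell^\circ|+X,$$

where

$$X=\max_{0\le l\le n}\big\{2(S_l-S_{\ell^\circ})+C(1+U_l^2+U_{\ell^\circ}^2)-|l-\ell^\circ|\big\}.$$

This is (9). By (8) and the sub-Gaussian bound on $U_l$,

$$\Pr\big(2(S_l-S_{\ell^\circ})+CU_l^2>t+|l-\ell^\circ|\big)\le C'e^{-(t+|l-\ell^\circ|)/C'}.$$

Summing over $l$, and treating $U_{\ell^\circ}^2$ separately, gives the tail bound on $X$. ∎

It remains to exclude $\alpha$ near one and to pass from SURE to GCV.

**Lemma 5.** For a suitable $\bar\alpha\in(r,1)$, every $\eta$ with $R(\eta)\le\inf_\Omega R+2$ lies in $\bar\Omega$ for large $N$, and the event

$$\mathcal E_N=\{\widehat\eta\in\bar\Omega,\ \ \mathcal F_{\rm Sy}(\widehat\eta)\le\inf\nolimits_\Omega\mathcal F_{\rm Sy}+5\}$$

has probability tending to one.

**Proof.** *Step 1: a coarse uniform bound.* We first approximate the family of matrices $H$ by a finite set. Clip the weights $w_k$ to $[N^{-6},N^6]$.

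Raising the small weights changes $\Phi P\Phi^T$, and hence $H$, by $O(N^{-3})$, because $\|L^{-1}\|\le n$. Lowering the large weights changes $P^{-1}$ by at most $4N^{-6}$. It therefore changes $H=\Phi(\Phi^T\Phi+P^{-1})^{-1}\Phi^T$ by $O(N^{-7})$.

After clipping, $H$ is Lipschitz in $(\lambda,\log w_1,\dots,\log w_n)$ with constant $N^C$. The clipped sequence $(\log w_k)_{k\ge2}$ is constant, then affine, then constant, so two indices and two values determine it. Round these values, $\log w_1$ and $\lambda$ to a polynomially fine grid. This gives at most $N^C$ matrices between $0$ and $I$ that approximate every $H$ within $O(N^{-3})$ in operator norm. An error of this size changes $\mathcal F_{\rm Sy}$ and $R$ by $o_p(1)$.

For each fixed $H$,

$$\mathcal F_{\rm Sy}-\|V\|^2-R=2V^TA^2\Phi\theta_0-\big\{V^T(2H-H^2)V-\mathrm{Tr}(2H-H^2)\big\}.$$

Here $\|A^2\Phi\theta_0\|^2\le R$, $\|2H-H^2\|_F^2\le4R$ and $\|2H-H^2\|\le1$. By (8) and a union bound, with probability tending to one,

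$$\big|\mathcal F_{\rm Sy}-\|V\|^2-R\big|\lesssim\sqrt{R\log N}+\log N\ \ \text{on }\Omega,\qquad\big|\|V\|^2-N\big|\lesssim\sqrt{N\log N}.\tag{11}$$

We work on this event.

*Step 2: the selected points have $R\lesssim\log N$.* Lemmas 2 and 3, applied with $\bar\alpha=(1+r)/2$, give a point at which $R$ and $\mathrm{Tr}(H)$ are $O(\log N)$. By (11), both criteria equal $\|V\|^2+O(\log N)$ there. This proves the claim for near-minimizers of $R$ and, using (11) again, for $\widehat\eta_{\rm Sy}$.

At $\widehat\eta_{\rm GCV}$, put $h=\mathrm{Tr}(H)$ and $\Gamma=\|V\|^2+C\log N$. Then $\|AY\|^2\le\Gamma(1-h/N)^2$ and $h^2\le n\mathrm{Tr}(H^2)\le nR$. Therefore

$$\begin{aligned}
\mathcal F_{\rm Sy}-\|V\|^2&\le C\log N+2h|1-\Gamma/N|+\Gamma h^2/N^2\\
&\le C\log N+C\sqrt{R\log N}+(n/N+o(1))R.
\end{aligned}$$

Since $\limsup n/N<1$, (11) gives $R\lesssim\log N$.

*Step 3: $R\lesssim\log N$ keeps $\alpha$ away from one.* Let $\alpha\ge(1+r)/2$. We claim that the numbers $\alpha e_k-\lambda e_{k+1}$, $k\ge2$, do not all vanish. If they did, then $|e_{k+1}|\ge\sqrt\alpha|e_k|$. As $e_k=O(\gamma_k)$ and $\sqrt\alpha>r$, this forces $e_k=0$ for $k\ge2$, that is, $G_0=g_1/(q-\lambda)$. For TC this contradicts $\lambda>r$, and for DC it contradicts Assumption 1.

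By compactness, one of these numbers with $k\le k_0$ has modulus $\gtrsim1$, where $k_0$ is fixed. Apply (3) to $y=\Phi\theta_0$. Then $\|\hat x-\theta_0\|\lesssim b/\sqrt N\to0$, so for that $k$,

$$1\lesssim|\alpha(L\hat x)_k-\lambda(L\hat x)_{k+1}|=w_{k+1}|(L^Tf)_k|\lesssim w_2\sqrt N\,b.$$

Thus $Nw_2\ge N^{1/3}$, and

$$\ell\ge\min\Big\{n,\Big\lfloor\frac{\log N}{3\log(1/\alpha)}\Big\rfloor\Big\}.$$

Since $\|L\|\le2$, the $k$-th largest eigenvalue of $\Phi P\Phi^T$ is at least $\kappa_1Nw_k/4$. Hence $\ell\lesssim\mathrm{Tr}(H^2)\lesssim\log N$. As $n/\log N\to\infty$, we conclude that $\log(1/\alpha)\gtrsim1$. This determines $\bar\alpha$.

*Step 4: GCV nearly minimizes SURE.* At both $\widehat\eta_{\rm GCV}$ and $\widehat\eta_{\rm Sy}$, (5) and (11) now give $\mathrm{Tr}(H)\lesssim\log N$ and $\|AY\|^2=N+O(\sqrt{N\log N})$. Expanding the GCV denominator shows that $\mathcal F_{\rm GCV}-\mathcal F_{\rm Sy}=o(1)$ at both points. Therefore

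$$\mathcal F_{\rm Sy}(\widehat\eta_{\rm GCV})\le\mathcal F_{\rm GCV}(\widehat\eta_{\rm Sy})+2+o(1)\le\inf\nolimits_\Omega\mathcal F_{\rm Sy}+4+o(1).\qquad∎$$

### 3.3 Proofs of the Theorems

From now on, $\bar\alpha$ is as in Lemma 5, $\widehat\ell=\ell(\widehat\eta)$, and $\eta^*\in\bar\Omega$ is a point with $\ell(\eta^*)=\ell^*$ and $b(\eta^*)\le1$.

The lower bounds use a change of measure in the manner of Le Cam. Let $\Pr_x$ be the law of $Y=\Phi x+V$ under Gaussian noise. The Cauchy–Schwarz inequality applied to the likelihood ratio gives, for every event $\mathcal B$ determined by $Y$,

$$\Pr\nolimits_x(\mathcal B)^2\le\exp\big(\|\Phi(x-\theta_0)\|^2\big)\Pr\nolimits_{\theta_0}(\mathcal B).\tag{12}$$

In particular, $\Pr_x(\mathcal E_N)\to1$ if $\|\Phi(x-\theta_0)\|$ stays bounded.

**Proof of Theorem 1.** Lemma 3(iv) implies $b^2\ge4(\ell^*-\ell)_+-C$ on $\bar\Omega$. With (5) and Lemma 5, this gives

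$$\inf\nolimits_\Omega R=\ell^*+O(1)\asymp\log N,\qquad b^2+|\ell-\ell^*|\lesssim1\quad\text{at }\eta_{\rm MSEy}.\tag{13}$$

Apply Lemma 4 with $x=\theta_0$, $\bar a=a$ and $\eta^\circ=\eta^*$. On $\mathcal E_N$, (9) and the same lower bound on $b^2$ give $(\ell^*-\widehat\ell)_+\le X+C$. Substituting this back into (9),

$$b(\widehat\eta)^2+|\widehat\ell-\ell^*|\lesssim1+X.\tag{14}$$

By (5) and (13), $\mathcal R_N\lesssim1+X$ on $\mathcal E_N$. This proves the upper bound.

For the lower bound, fix a large integer $M$. Put $m=\ell^*+M$ and $B=\sqrt{C_0M}$, with $C_0$ chosen below. Obtain $x$ from $\theta_0$ by adding $B/\sqrt N$ to coordinate $m$. Take $\bar a=a$ and $\eta^\circ=(\eta^*)^{(2M)}$. By Lemma 3(ii), (2) and (4),

$$b_x(\eta^\circ)\lesssim1+B\bar\alpha^{M-1}\le2$$

once $M$ is large.

Consider $\eta\in\bar\Omega$ with $\ell<m-d$. The identity $(a*Lx)_m=B/\sqrt N$ involves only coordinates of $Lx$ beyond $\ell$. So (4) gives $b_x\gtrsim B$. Also $b_x\ge b-\sqrt{\kappa_2}B$, whence $b_x^2\gtrsim B^2+b^2$. By Lemma 3(iv),

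$$b_x^2\ge B^2/C_1+3(\ell^*-\ell)_+-C,$$

where the constants do not depend on $M$ or $C_0$. Choose $C_0=7C_1$. Since $\ell^\circ=\ell^*+2M$, such an $\eta$ can satisfy (9) only if $X\ge M-C$.

Thus, for large $M$ and $N$, the event $\mathcal B=\{\widehat\eta\in\bar\Omega,\ \widehat\ell\ge m-d\}$ has $\Pr_x(\mathcal B)\ge1/2$. By (12), $\Pr_{\theta_0}(\mathcal B)\ge e^{-\kappa_2C_0M}/4$. On $\mathcal B$, (5) and (13) give $\mathcal R_N\ge M-C$. ∎

**Proof of Theorem 2.** Let $k_N$ be the largest $k$ with $N\gamma_k^2\ge1$. Then $k_N\sim\log N/(2\log(1/r))$. For fixed $M$ and large $N$, we have $N\gamma_{k_N-M}^2\asymp r^{-2M}$, with constants independent of $M$.

(a) Fix $s\in(0,1)$ and take $\lambda=pe^{-s}$, $\alpha=|\lambda|$. By (P), this choice belongs to the kernel family. By (7), $|e_k|\le\gamma_k(Cs+o(1))$.

Choose $c$ so that $\ell=k_N-M$. For $k\le\ell$ we have $\gamma_k\alpha^{\ell-k}\le\gamma_\ell e^{-s(\ell-k)}$, and $\sum_{k>\ell}\gamma_k^2\lesssim\gamma_\ell^2$. Hence (2) and (4) give

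$$b^2\lesssim N\gamma_\ell^2\Big(s^2\sum_{j\ge0}e^{-2sj}+s^2+o(1)\Big)\lesssim r^{-2M}(s+o(1)).$$

For every $M$, a small enough $s$ makes $b\le1$ for large $N$. Therefore $k_N-\ell^*\to\infty$.

Now fix $\delta>0$ and a positive integer $M$. If $\eta\in\bar\Omega$ has $|\lambda-p|\ge\delta$ and $\ell\le\ell^*+M$, then Lemma 3(iii) and (4) give

$$b^2\gtrsim N\gamma_{\ell^*+M}^2/C_\delta\to\infty.$$

In view of (13) and (14), this proves (a). It also shows that the decay parameter of $\eta^*$ tends to $p$.

(b) Since (P) fails, $\delta=\min_{\lambda\in\Lambda}\max_j|\lambda-p_j|>0$. So Lemma 3(iii) applies on all of $\bar\Omega$. Fix $\lambda_0\in(0,r)$ and $\varepsilon>0$. Constants below may depend on these numbers, but not on the large integer $M$.

Put $m=k_N-M$ and $B=\sqrt N\gamma_m\asymp r^{-M}$. We replace the tail of the response by that of a double pole at $\lambda_0$:

$$x_k=g_k\quad(k\le m),\qquad x_{m+j}=\gamma_m\,j\lambda_0^j\quad(j\ge1).$$

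Then $\|\Phi(x-\theta_0)\|\lesssim B$, and Lemma 4 applies with $\bar a(q)=a(q)(q-\lambda_0)^2$.

Let $j_0$ be the largest $j$ with $B^2j\lambda_0^{2j}\ge1$. Then $B^2j_0\lambda_0^{2j_0}\asymp1$, and $j_0$ is large when $M$ is large. Let $\eta^\circ$ have $\alpha=\lambda=\lambda_0$ and $\ell^\circ=m+j_0$. At this point $(Lx)_k=O(\gamma_k)$ for $k\le m+1$, and $(Lx)_{m+j}=\gamma_m\lambda_0^j$ for $j\ge2$. Since $\lambda_0<r$, (2) and (4) give

$$b_x(\eta^\circ)^2\lesssim B^2j_0\lambda_0^{2j_0}\lesssim1.$$

By Lemma 4, there is a $t$ independent of $M$ such that, with $\Pr_x$-probability at least $3/4-o(1)$, the estimate $\widehat\eta$ lies in $\bar\Omega$ and satisfies

$$\ell\le\ell^\circ+t,\qquad b_x^2\le3(\ell^\circ-\ell)_++t.\tag{15}$$

We claim that every $\eta\in\bar\Omega$ with $|\lambda-\lambda_0|\ge\varepsilon$ and $\ell\le\ell^\circ+t$ satisfies

$$b_x^2\gtrsim j_0\big(1+(\ell^\circ-\ell)_+\big).\tag{16}$$

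First let $\ell\ge m-J$, and put $j=\max\{\ell-m+1,\lceil j_0/2\rceil\}$. For large $M$,

$$|(Lx)_{m+j}|=\gamma_m\lambda_0^{j-1}\big|(j-1)(\lambda_0-\lambda)+\lambda_0\big|\gtrsim\gamma_mj\lambda_0^j.$$

As $m+j>\ell$, (4) gives $b_x^2\gtrsim B^2j^2\lambda_0^{2j}\gtrsim j_0\lambda_0^{-2(j_0-j)}$. Moreover, $j_0-j\ge(\ell^\circ-\ell)_+/2-t-J-1$. This gives (16).

Next let $\ell<m-J$, and put $k=\max(\ell,k_\delta)$. Then $(Lx)_i=e_i$ for $i\le k+J$. By Lemma 3(iii) and (4),

$$b_x^2\gtrsim N\gamma_k^2\ge B^2r^{-2(m-k)}(1+m-k)^{2-2\nu}\gtrsim B^2(1+m-\ell).$$

Since $B^2\ge\lambda_0^{-2j_0}/j_0\gtrsim j_0^2$, (16) follows again.

For a sufficiently large fixed $M$, (16) contradicts (15). Hence $\Pr_x(|\widehat\lambda-\lambda_0|<\varepsilon)\ge3/4-o(1)$, and (12) proves (b).

Finally, apply (b) to two intervals at positive distance. It follows that $\widehat\lambda$ cannot approach any deterministic sequence in probability, and in particular not $\lambda_{\rm MSEy}$. ∎

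**Proof of Theorem 3.** We treat $\widehat\eta$; the argument for $\eta_{\rm MSEy}$ is the same, with (13) in place of (14). By (14) and Lemma 3(i),

$$\ell=\ell^*+O_p(1),\qquad\sqrt N\alpha^{\ell-1}=O_p(1).\tag{17}$$

(a) Theorem 2 gives $\alpha\to p$. Then (17) and $\ell^*\le k_N$ give $\ell/k_N\to1$. Since $1\le Nc\alpha^\ell(1-\alpha)<1/\alpha$, we obtain $\log c/\log N\to-1/2$.

If $p$ is simple, then $g_k=A_1p^k+O(r_2^k)$ for some $0<r_2<p$. Write $\alpha=pe^{-s}$ with $|s|\le s_0$, where $s_0$ is small enough that $r_2<pe^{-s_0}$ and $pe^{s_0}\le\bar\alpha$. For $2\le\ell<n$,

$$e_k=A_1(1-e^{-s})p^k+O(r_2^k),\qquad(1+Nw_k)^{-1}\asymp\alpha^{(\ell-k)_+}.$$

The remainder in $e_k$ contributes $O(\sqrt N\alpha^\ell)$ to the weighted norm in (4), while $b\gtrsim\sqrt N\alpha^\ell$ by Lemma 3(i). Therefore

$$b^2\asymp Np^{2\ell}\Big(e^{-2s\ell}+s^2\sum_{j=0}^{\ell-1}e^{-2sj}\Big)\asymp Np^{2\ell}\big(e^{-2s\ell}+|s|\big).\tag{18}$$

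The minimum of $e^{-2s\ell}+|s|$ over $|s|\le s_0$ is of order $(\log\ell)/\ell$. The point $\eta^*$ has $s\to0$ and $b\le1$, and no point of effective order $\ell^*-1$ has $b\le1$. Hence

$$Np^{2\ell^*}(\log\ell^*)/\ell^*\asymp1.$$

Taking logarithms, and using (13) and Theorem 1, gives the expansion of the MSE.

At $\widehat\eta$, (14) and (18) now give $e^{-2s\ell}+|s|=O_p((\log\ell)/\ell)$. Thus

$$\big(\tfrac12-o_p(1)\big)\frac{\log\ell}{\ell}\le s\le O_p\Big(\frac{\log\ell}{\ell}\Big),$$

which is the stated rate for $p-\alpha$.

(b) Fix a small $\delta>0$, and consider $\lambda=p$, $\alpha=p^2+\delta$. At this point $e_k=O((p^2+\delta/2)^k)$, so (4) gives $b\lesssim\sqrt N(p^2+\delta)^\ell$. Hence

$$\ell^*\le\frac{\log N}{2\log(1/(p^2+\delta))}+O(1).$$

By (17), $\widehat\alpha\le p^2+\delta+o_p(1)$. On the other hand, $\widehat\alpha\ge\widehat\lambda^2\to p^2$. Since $\delta$ is arbitrary, $\widehat\alpha\to p^2$, and then $\widehat\rho=\widehat\lambda/\sqrt{\widehat\alpha}\to\operatorname{sign}p$. ∎

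## 4. EXAMPLES

Let $G_0(q)=1/((q-z_1)(q-z_2))$, with Gaussian noise and an input satisfying Assumption 2. Table 1 lists the limits given by Theorems 2 and 3.

| Poles $z_1,z_2$ | TC kernel | DC kernel |
|---|---|---|
| $0.8,\ 0.5$ | $\widehat\alpha\to0.8$ | $(\widehat\alpha,\widehat\rho)\to(0.64,\,1)$ |
| $-0.8,\ 0.5$ | no deterministic limit | $(\widehat\alpha,\widehat\rho)\to(0.64,\,-1)$ |
| $0.8,\ 0.8$ | $\widehat\alpha\to0.8$ | $\widehat\rho\sqrt{\widehat\alpha}\to0.8$ |
| $0.8e^{\pm i\pi/4}$ | no deterministic limit | no deterministic limit |

*Table 1. Limits in probability of the GCV hyperparameters.*

Every limit in the table is also the limit of the MSE-optimal hyperparameter. The excess MSE is bounded in probability in all eight cases. Thus a decay parameter that keeps fluctuating, as it does for oscillatory systems, costs no more than a bounded number of extra parameters.

## 5. CONCLUSION

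We extended the fixed-order optimality theorem for GCV to rational systems with infinite impulse response, for the TC and DC kernels under Assumptions 1–3. The excess MSE is bounded in probability. The decay parameter shares its limit with the MSE-optimal one when the leading pole is unique and lies in the range of the kernel. For Gaussian noise, neither statement can be improved: the excess MSE does not vanish, and the pole condition is necessary.

Compared with the fixed-order theorem, we assume independent sub-Gaussian noise, treat two kernel families, and obtain convergence in probability. Band-limited inputs, diverging orders with $n=O(\log N)$, and the limits of the DC hyperparameters beyond Theorems 2 and 3(b) are not covered.
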